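# A Law of Large Numbers without Stationarity for Iterations of Finitely Many $m$-Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mann and Halpern type iterations for $m$-accretive operators $A_1,\dots,A_N$ that need not have a common zero. The space has a uniformly Gâteaux differentiable norm and a Fréchet differentiable dual norm. Suppose that the step sizes and anchors are bounded, the anchor weights tend to zero, the mean weight given to each $A_i$ converges to $w_i$, and long gaps between uses of an operator with unbounded range are rare. Then the normalized iterates converge strongly to $-v$, where $v$ is the element of least norm in the closed convex hull of $\sum_i w_iR(A_i)$. The order and the step sizes need not be periodic, stationary or convergent. Bounded gaps suffice, whereas gaps that grow arbitrarily slowly can destroy the conclusion, even in the Euclidean plane.

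## 1. Introduction

Throughout, $E$ is a real Banach space and $J$ is its normalized duality map,
$$Jx=\{\varphi\in E^*:\langle x,\varphi\rangle=\|x\|^2=\|\varphi\|^2\}.$$
An operator $A\subset E\times E$, with range $R(A)$, is *accretive* when $\|x-x'\|\le\|x-x'+r(y-y')\|$ for $y\in Ax$, $y'\in Ax'$ and $r>0$. It is *$m$-accretive* when, in addition, every $I+rA$ is onto. Its *resolvents* $J_r=(I+rA)^{-1}$ are then nonexpansive self-maps of $E$.

To find a common zero of $A_1,\dots,A_N$, Zegeye and Shahzad [16] applied Halpern's method to an average of resolvents. In 2009, Hu and Wang [9] considered
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\qquad S_r=a_0I+\sum_{i=1}^Na_iJ^i_r,\tag{1.1}$$
in strictly convex spaces with uniformly Gâteaux differentiable norm. Their convergence theorem assumes that a common zero exists and that $r_n\to r>0$. These hypotheses reduce the problem to finding a fixed point of one mapping $S_r$. We ask what such an iteration does when both are removed. The iterates may then escape to infinity, and the first problem is to find their velocity.

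This problem has been studied in three situations, each invariant in time.

*One mapping.* Pazy [14] proved that, for a nonexpansive self-map $T$ of a Hilbert space, $-T^nx/n$ converges to the element of least norm in $\operatorname{cl}R(I-T)$. Banach space versions are due to Reich [15] and to Kohlberg and Neyman [12]. The latter showed that $T^nx/n$ always converges strongly exactly when the dual norm is Fréchet differentiable.

*Periodic order.* Building on Bauschke's zero displacement theorem [2], Bauschke and Moursi [4] proved that averaged self-maps of a Hilbert space satisfy
$$\operatorname{cl}R(I-T_m\cdots T_1)=\operatorname{cl}\sum_{i=1}^mR(I-T_i).$$
Together with Pazy's theorem, this gives the velocity of a periodic iteration.

*Stationary order.* Karlsson and Margulis [11], and later Gouëzel and Karlsson [8], treated backward compositions $T_1\cdots T_nx$ of stationary ergodic sequences of nonexpansive maps. Their theorems rest on subadditive ergodic theory and do not express the limit through the individual maps.

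Here we make no assumption of invariance in time. We consider
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_n\big(\alpha_nu_n+(1-\alpha_n)x_n\big),\qquad S_n=a_{n,0}I+\sum_{i=1}^Na_{n,i}T^i_{r_{n,i}},\tag{1.2}$$
where $(u_n)$ is bounded and $T^i_r$ is a resolvent or an averaged explicit step for $A_i$. This includes sequential, parallel and relaxed methods, and it includes (1.1) when $f$ has bounded range.

Our results add to the earlier ones in three ways.

1. Under the assumptions summarized in the abstract, the velocity exists and depends only on the ranges and the mean weights (Theorem 3.1). To our knowledge this is new even in Hilbert space.
2. In the same spaces, which include $L^p$ for $1<p<\infty$, we obtain an explicit almost sure limit for forward iterations with bounded stationary ergodic parameters and positive mean weights (Corollary 3.3).
3. The condition on gaps cannot be replaced by any bound tending to infinity (Theorem 3.5). It cannot be omitted even for projections onto cones in $\ell^2$, combined with two translations (Theorem 3.6).

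The difficulty is resonance. The direction of $x_n$ might swing in step with the choice of operators, so that pushes which cancel on average all increase $\|x_n\|$. We exclude this by a Stone–Weierstrass argument, which shows that the dual direction of $x_n$ varies slowly in the weak topology.

## 2. Preliminaries and Lemmas

When $J$ is single-valued, put $j(x)=Jx/\|x\|$ for $x\ne0$. Accretivity then means that $\langle y-y',J(x-x')\rangle\ge0$ for $y\in Ax$ and $y'\in Ax'$. We use the following standard consequences of Šmulian's criteria.

**Lemma 2.1** (see [6, Chapters I and II]). *Let the norm of $E$ be uniformly Gâteaux differentiable.*

(a) *$J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. If $\|\psi_k\|\le1$ and $\langle y_k,\psi_k\rangle/\|y_k\|\to1$, then $\psi_k-j(y_k)\to0$ weak\*.*

(b) *If also the dual norm is Fréchet differentiable away from $0$, then $E$ is reflexive and strictly convex, and $J$ is a strictly monotone bijection with norm-continuous inverse. Moreover, $\limsup\|y_k\|\le\|\xi\|$ and $\liminf\langle y_k,J\xi\rangle\ge\|\xi\|^2$ imply $y_k\to\xi$.*

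A *step family* $(T_r)_{0<r\le\bar r}$ for an $m$-accretive operator $A$ is one of the following:

- $T_r=J_r$, with $\bar r<\infty$;
- $T_r=I-rA$, with $\bar r<1$, provided that $A=I-U$ for a nonexpansive $U:E\to E$.

In both cases $T_r$ is nonexpansive and $x-T_rx\in rR(A)$. If $b\in Ap$, then $q=p+rb$ in the first case, and $q=p$ in the second, satisfies
$$T_rq=q-rb.\tag{2.1}$$
In particular, $\sup_r\|T_r0\|<\infty$.

**Lemma 2.2.** *Let the norm be uniformly Gâteaux differentiable, let $\|y_k\|\to\infty$, and let $y_k'=T_{r_k}y_k$.*

(a) *If $\liminf\|y_k'\|/\|y_k\|\ge1$, then $j(y_k')-j(y_k)\to0$ weak\*.*

(b) *For each $b\in\operatorname{conv}R(A)$,*
$$\|y_k'\|\le\|y_k\|-r_k\langle b,j(y_k)\rangle+o(1).$$

*Proof.* (a) For resolvents, fix $b\in Ap$ and put $\psi_k=j(y_k'-p)$. By accretivity,
$$\langle y_k,\psi_k\rangle\ge\langle y_k',\psi_k\rangle-O(1)\ge\|y_k'\|-O(1).$$
Apply Lemma 2.1(a) to both $y_k$ and $y_k'$. For explicit steps,
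$$\|y_k'\|\le(1-r_k)\langle y_k,j(y_k')\rangle+r_k(\|y_k\|+\|U0\|).$$
Since $r_k\le\bar r<1$, we get $\langle y_k,j(y_k')\rangle/\|y_k\|\to1$, and Lemma 2.1(a) applies again.

(b) It suffices to treat $b\in R(A)$. Along a subsequence on which the inequality fails by a fixed amount, $\|y_k'\|\ge\|y_k\|-O(1)$, so (a) applies. With $q_k$ as in (2.1),
$$\begin{aligned}\|y_k'\|&\le\|y_k-q_k\|+\langle q_k-r_kb,j(y_k')\rangle\\&\le\|y_k\|-\langle q_k,j(y_k-q_k)\rangle+\langle q_k-r_kb,j(y_k')\rangle.\end{aligned}$$
Both functionals differ from $j(y_k)$ by weak\* null sequences, and the $q_k$ lie on a fixed segment. Hence the inequality holds along this subsequence, a contradiction. □

Next, let $\gamma_n\in(0,1]$ satisfy
$$\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad\sup_n\gamma_n/\gamma_{n+1}<\infty.\tag{2.2}$$
For a real sequence $g$, define its means by
$$M_1(g)=0,\qquad M_{n+1}(g)=(1-\gamma_n)M_n(g)+\gamma_ng_n,$$
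and put $\overline M(g)=\limsup_nM_n(g)$. These means preserve ordinary limits. The *upper density* of $\Gamma\subset\mathbb N$ is $\bar d(\Gamma)=\overline M(1_\Gamma)$. The choice $\gamma_n=1/(n+1)$ gives Cesàro means and the usual upper density.

**Lemma 2.3.**

(a) *If $h_{n+1}\le(1-\gamma_n)h_n+\gamma_ng_n$, then $h_n\le M_n(g)+o(1)$. The same holds with both inequalities reversed.*

(b) *If $h$ is bounded and $g_n=(h_n-h_{n+1})/\gamma_n$, then $\overline M(g)\le2\|h\|_\infty$.*

(c) *There is a constant $c$ such that $\overline M((g_{n+1})_n)\le c\,\overline M(g)$ for all $g\ge0$.*

*Proof.* Part (a) follows from $\prod_{k=m}^\infty(1-\gamma_k)=0$. In (b) we have $h_{n+1}=(1-\gamma_n)h_n+\gamma_n(h_n-g_n)$, so $M_n(g)=M_n(h)-h_n+o(1)$. For (c), the coefficient of $g_k$ in $M_n(g)$ is $\pi_{k,n}=\gamma_k\prod_{k<l<n}(1-\gamma_l)$. By (2.2), $\pi_{k,n}\le c\,\pi_{k+1,n+1}$ for all $k<n$ and large $n$. □

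Call a bounded sequence $g$ *slow* if, for each $\eta>0$, there is a bounded sequence $h$ with
$$h_{n+1}-h_n=O(\gamma_n),\qquad\overline M(|g-h|)\le\eta.$$
By truncation one can take $\|h\|_\infty\le\|g\|_\infty$. It follows that the slow sequences form a closed unital subalgebra of $\ell^\infty$. Part (b) of the next lemma uses a one-sided condition of the kind familiar from Schmidt's Tauberian theorem.

**Lemma 2.4.**

(a) *If $g$ is slow, $c$ is a bounded sequence and $M_n(c)\to w$, then $M_n((c-w)g)\to0$.*

(b) *Let $g$ be bounded. Suppose that for each $\eta>0$ there is $\varepsilon>0$ such that $g_m\le g_n+\eta$ whenever $n\le m$ and $\sum_{n\le k<m}\gamma_k\le\varepsilon$. Then $g$ is slow.*

*Proof.* (a) By approximation we may assume $g_{n+1}-g_n=O(\gamma_n)$. Put $m_n=M_n(c-w)$, which tends to $0$. Then
$$m_{n+1}g_{n+1}=(1-\gamma_n)m_ng_n+\gamma_n(c_n-w)g_n+o(\gamma_n),$$
and Lemma 2.3(a) gives the claim.

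(b) Given $\eta$ and the corresponding $\varepsilon$, choose $L$ with $2\|g\|_\infty\max\{e^{-L\varepsilon/2},1/L\}\le\eta$. Choose $n_0$ such that $\gamma_n\le\min\{1/L,\varepsilon/2\}$ for $n\ge n_0$. Put $h_n=g_{n_0}$ for $n\le n_0$, and afterwards
$$h_{n+1}=(1-L\gamma_n)h_n+L\gamma_ng_n.$$
Then $\|h\|_\infty\le\|g\|_\infty$ and $h_{n+1}-h_n=O(\gamma_n)$.

For large $m$, choose $n\ge n_0$ with $\varepsilon/2\le\sum_{n\le k<m}\gamma_k\le\varepsilon$. The number $h_m$ is a convex combination of $h_n$ and $g_n,\dots,g_{m-1}$. The coefficient of $h_n$ is at most $e^{-L\varepsilon/2}$, and each of these $g_k$ is at least $g_m-\eta$. Hence $h_m\ge g_m-2\eta$, so $|h_m-g_m|\le h_m-g_m+4\eta$. Lemma 2.3(b) gives $\overline M(h-g)\le\eta$. Thus $\overline M(|h-g|)\le5\eta$. □

The last two lemmas are needed only for Theorem 3.6. Consider an oriented polygonal path in a Hilbert space, with coloured edges. Call it *admissible* if $\langle p'-p,x\rangle\ge0$ whenever $[p,p']$ is an edge and $x$ lies on an edge of the same colour, possibly the same edge. The norm is nondecreasing along such a path.

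**Lemma 2.5.** *Let $e_1,e_2$ be the standard basis of $\mathbb R^2$ and let $\varepsilon>0$. In the real Hilbert space $\mathbb R^2\oplus L^2((0,\infty);\mathbb C)$ there is a finite admissible path with ten colours from $e_1$ to $\varrho e_2$, for some $\varrho\in[1,1+\varepsilon]$.*

*Proof.* Take $\ell>0$ with $e^{24\pi\ell}\le2$. Put $k_s(\lambda)=e^{-\lambda/2-\mathrm is\lambda}$, so that $\int k_s\overline{k_t}=1/(1+\mathrm i(s-t))$. With $\phi(s)=2e^{2s}$, define
$$p(s)=e^{24\ell^2s}(\cos\ell s,\ \sin\ell s)\ \oplus\ \tfrac\ell2e^{-s}e^{\mathrm i\phi(s)}k_s,\qquad0\le s\le\frac{\pi}{2\ell}.$$
Write $d=s-t$, $\Delta=\phi(s)-\phi(t)$ and $\mu=e^{24\ell^2(s+t)}\in[1,2]$. The derivative of $e^{-s}k_s$ has norm at most $\sqrt3$. Therefore
$$\ell^{-2}\langle p'(s),p(t)\rangle\ge\mu X+Y-\tfrac12,$$
where
$$X=24\cos\ell d-\frac{\sin\ell d}{\ell},\qquad Y=e^d\,\frac{d\cos\Delta-\sin\Delta}{1+d^2}.$$

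Suppose that $|\Delta|\le\pi/4$ modulo $2\pi$. For $d\ge0$ we then have $Y\ge e^d(d-1)/(\sqrt2(1+d^2))$. There are three cases.

- If $d\le0$, then $X\ge\min\{24,1/\ell\}\ge2$ and $Y\ge-1$.
- If $0\le d\le10$, then $X\ge12-10=2$ and $Y\ge-1$.
- If $d\ge10$, then $\mu X\ge-2d$ and $Y\ge2d+1$.

In each case $\langle p'(s),p(t)\rangle>0$.

Cut the parameter interval where $\phi$ is a multiple of $\pi/4$. Give the piece on which $\phi\in[\pi m/4,\pi(m+1)/4]$ the colour $m$ modulo $8$, and replace each arc by its chord. Integration in $s$ shows that the resulting path is admissible.

Finally, add an edge from $e_1$ to $p(0)$ and an edge from $p(\pi/(2\ell))$ to $\varrho e_2$, where $\varrho=e^{12\pi\ell}+\ell^2/4$. Give them two new colours. The direction of each has nonnegative inner product with its initial point, so the path remains admissible. It remains to take $\ell$ small. □

Unrestricted products of projections onto finitely many closed subspaces converge weakly [1]. The corresponding question for convex sets is studied in [5, 7]. We need a weakly divergent product as a tool, so we construct one in full, without claiming priority for its existence. Alternation with a hyperplane goes back to Hundal [10], and alternating blocks of almost lossless turns appear in [13].

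**Lemma 2.6.** *There are closed convex cones $C_0,\dots,C_{23}$ in $\ell^2$, unit vectors $e$ and $y_1$, and a sequence $y_{n+1}=P_{C_{i_n}}y_n$ with the following property. Its steps can be divided into consecutive finite runs so that $\langle y_n,e\rangle\ge1/5$ at some moment of each run and $\langle y_n,e\rangle\le1/20$ at the end of each run. Every run from the third on uses all the cones.*

*Proof.* Let $e=e_1,e_2,\dots$ be orthonormal. Begin with the edge $[0,e_1/4]$, in a colour of its own. Continue with scaled copies of the paths of Lemma 2.5, the $k$th leading from $\varrho_ke_k$ to $\varrho_{k+1}e_{k+1}$, where $\varrho_1=1/4$ and $\varrho_k\le1/2$. Use mutually orthogonal copies of $L^2$, one set of ten colours for odd $k$ and another for even $k$. Distinct copies of equal parity are orthogonal, so this infinite path is admissible, with $21$ colours. Enlarge the space to a separable Hilbert space $H$ by adding an orthonormal sequence of *spare* vectors.

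*A motion on the unit sphere.* A state has the form $p+(1-\|p\|^2)^{1/2}f$, with $p$ on the path and $f$ spare. A *turn* rotates the component in a plane with orthonormal basis $(a,b)$ from $a$ towards $b$, within the first quadrant. The $k$th run starts at $p=0$ and follows the path to $\varrho_ke_k$. It uses three kinds of turn.

1. To traverse an edge $[p,p']$, take $a=f$ and $b=(p'-p)/\|p'-p\|$. This turn has the colour of the edge.
2. After each edge, turn $a=f$ into a new spare vector $b$. This turn has colour $22$.
3. To finish the run, turn the whole current state $a$ into a new spare vector $b$. This turn has colour $23$.

*Discretization.* Divide the angle interval of a turn equally, as $\vartheta_0<\dots<\vartheta_h$. Replace the turn by successive orthogonal projections along the unit vectors
$$\nu=\sin\vartheta_l\,a-\cos\vartheta_l\,b,\qquad l=1,\dots,h.$$
Call these projections *moves*. They do not decrease the $b$-coordinate, and they shrink the planar radius by a total factor that tends to $1$ as $h\to\infty$. In a turn of the first kind, the path component therefore stays on its edge.

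Restart every turn at its exact initial state. With fine enough divisions we obtain moves from $q_m$ to $q_m'=q_m-\langle\nu_m,q_m\rangle\nu_m$, for $m\ge1$, such that
$$\|q_m\|\le1,\qquad\langle\nu_m,q_m\rangle>0,\qquad\sum_m\|q_m'-q_{m+1}\|\le\frac1{40}.$$
We claim that
$$\langle\nu_m,x\rangle\le0\quad\text{if $x$ lies on a later move of the same colour.}\tag{2.3}$$
Within one turn this holds because the angle increases. For a later turn of the same colour we have $\langle x,a\rangle=0\le\langle x,b\rangle$. This follows from admissibility and the renewal of $f$ for the first kind, from the nonnegativity of the spare coordinates for the second, and from orthogonality for the third.

*The cones.* In $H\oplus\mathbb R$, put $C_0=H\times\{0\}$ and, for $1\le i\le23$,
$$C_i=\{(x,s):s\ge\varepsilon_m\langle\nu_m,x\rangle\text{ for every move $m$ of colour $i$}\}.$$
The decreasing numbers $\varepsilon_m>0$ are chosen as follows. Let $m$ have colour $i$, let $x\in[q_m,q_m']$, and suppose that $t=\langle\nu_m,x\rangle>0$. The projection of $(x,0)$ onto the $m$th half-space is
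$$\Big(x-\frac{\varepsilon_m^2t}{1+\varepsilon_m^2}\nu_m,\ \frac{\varepsilon_mt}{1+\varepsilon_m^2}\Big).$$
By (2.3), this point satisfies the earlier constraints of $C_i$. It satisfies the later ones if $\varepsilon_{m+1}\le\varepsilon_mt/(1+\varepsilon_m^2)$. In that case it equals $P_{C_i}(x,0)$, so $P_{C_0}P_{C_i}$ moves $x$ along the segment and replaces $t$ by $t/(1+\varepsilon_m^2)$.

Given $\varepsilon_m$, choose a positive number of these double steps that takes $q_m$ to within $2^{-m}/40$ of $q_m'$. Then choose $\varepsilon_{m+1}$ small enough for all of them. Concatenate these projections and start at $y_1=(q_1,0)$. By nonexpansiveness, the orbit is within $1/20$ of the exact state at the end of every turn. The exact state has $e$-coordinate $1/4$ after the first edge of a run, and $0$ at the end of the run. □

## 3. Main Results

The following assumptions are in force in Theorem 3.1 and its corollaries.

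(i) The norm of $E$ is uniformly Gâteaux differentiable, and the dual norm is Fréchet differentiable away from $0$. The second condition holds in every uniformly convex space.

(ii) $A_1,\dots,A_N$ are $m$-accretive, with step families $(T^i_r)_{0<r\le\bar r_i}$.

(iii) In (1.2), $(u_n)$ is bounded, $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$, $0<r_{n,i}\le\bar r_i$, $a_{n,i}\ge0$ and $\sum_{i=0}^Na_{n,i}=1$.

Fix a time scale $(\theta_n)$ with $0<\inf\theta_n\le\sup\theta_n<\infty$. Put $\tau_1=1$ and
$$\lambda_n=(1-\beta_n)\alpha_n,\qquad\tau_{n+1}=(1-\lambda_n)\tau_n+\theta_n,$$
$$\gamma_n=\frac{\theta_n}{\tau_{n+1}},\qquad c_{n,i}=\frac{(1-\beta_n)a_{n,i}r_{n,i}}{\theta_n}.$$
Then $\tau_n\to\infty$, $\tau_n=O(n)$ and $\tau_{n+1}/\tau_n\to1$, so (2.2) holds. The number $c_{n,i}$ is the weight of $A_i$ at step $n$. In the basic case $\alpha_n\equiv0$, $\theta_n\equiv1$, we have $\tau_n=n$ and all means are Cesàro means.

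**Theorem 3.1.** *Assume* (i)–(iii) *and the following two conditions.*

(W) *For each $i$, the means $M_n\big((c_{k,i})_k\big)$ converge to a number $w_i$.*

(G) *For each $i$ such that $R(A_i)$ is unbounded,*
$$\lim_{L\to\infty}\bar d\Big\{n:\sum_{k=n}^{n+L}c_{k,i}<\frac1L\Big\}=0.$$

*Let $v$ be the element of least norm in $K=\operatorname{cl}\operatorname{conv}\sum_{i=1}^Nw_iR(A_i)$. Then every sequence generated by* (1.2) *satisfies*
$$x_n/\tau_n\longrightarrow-v\quad\text{strongly.}$$

*Proof.* Put $z_n=x_n/\tau_n$ and
$$\sigma_i(\varphi)=\sup_{b\in R(A_i)}\langle b,\varphi\rangle,\qquad D=\{\varphi\in E^*:\sigma_i(\varphi)<\infty\text{ for all }i\}.$$
The set $D$ is a convex cone containing $0$.

*Step 1: one-step estimates.* Note that $(1-\lambda_n)\tau_n/\tau_{n+1}=1-\gamma_n$. Since $\|T^i_rx\|\le\|x\|+O(1)$, there is a constant $\kappa$, independent of the orbit, such that
$$\|z_{n+1}\|\le(1-\gamma_n)\|z_n\|+\gamma_n\kappa.\tag{3.1}$$
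Thus $(z_n)$ is bounded. Since $x-T^i_rx\in rR(A_i)$, every $\varphi\in D$ satisfies
$$\langle z_{n+1},\varphi\rangle\ge(1-\gamma_n)\langle z_n,\varphi\rangle+\gamma_n\Big(\frac{\lambda_n}{\theta_n}\langle u_n,\varphi\rangle-\sum_ic_{n,i}\sigma_i(\varphi)\Big).\tag{3.2}$$

Now restrict $n$ to a subsequence on which $\|z_n\|$ is bounded away from $0$. Put $y_n=\alpha_nu_n+(1-\alpha_n)x_n$. Then $\|x_n\|\to\infty$ and $\|y_n-x_n\|=o(\|x_n\|)$, so $j(y_n)-j(x_n)\to0$ weakly. Also $\|y_n\|\le(1-\alpha_n)\|x_n\|+o(1)$. For fixed $b_i\in\operatorname{conv}R(A_i)$, Lemma 2.2(b) gives
$$\|z_{n+1}\|\le(1-\gamma_n)\|z_n\|-\gamma_n\sum_ic_{n,i}\langle b_i,j(z_n)\rangle+o(\gamma_n).\tag{3.3}$$

Along such a subsequence we also have
$$\|z_{n+1}\|-\|z_n\|\to0\quad\Longrightarrow\quad j(z_{n+1})-j(z_n)\to0\text{ weakly}.\tag{3.4}$$
Indeed, in this case $\|x_{n+1}\|/\|x_n\|\to1$. The point $x_{n+1}$ is a convex combination of $x_n$, $y_n$ and the $T^i_{r_{n,i}}y_n$, all of norm at most $(1+o(1))\|x_n\|$. Let $p_n$ be one of these points whose coefficient is at least $1/(N+2)$. Then $\langle p_n,j(x_{n+1})\rangle/\|x_n\|\to1$. Lemma 2.1(a) gives $j(x_{n+1})-j(p_n)\to0$ weakly, and Lemma 2.2(a) gives $j(p_n)-j(x_n)\to0$ weakly.

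*Step 2: if $J\xi\in D$, then $\langle\xi,Jz_n\rangle$ is slow.* Fix $n$. Let $(x_m')_{m\ge n}$ solve (1.2), with the same anchors and parameters, starting from $x_n'=\tau_n\xi$. Put $z_m'=x_m'/\tau_m$. If $\sum_{n\le k<m}\gamma_k\le\varepsilon$, then (3.1) and (3.2) give
$$\|z_m'\|\le\|\xi\|+O(\varepsilon),\qquad\langle z_m',J\xi\rangle\ge\|\xi\|^2-O(\varepsilon),$$
uniformly in $n$ and $m$. Given $\eta>0$, Lemma 2.1(b) yields $\|z_m'-\xi\|\le\eta$ for sufficiently small $\varepsilon$.

Step $k$ of (1.2) has Lipschitz constant at most $1-\lambda_k$, so $\|z_m-z_m'\|\le\|z_n-\xi\|$. Hence
$$\|z_m-\xi\|\le\|z_n-\xi\|+\eta.$$
By Lemma 2.4(b), the sequence $\|z_n-\xi\|$ is slow. The same holds with $\delta\xi$ in place of $\xi$, for every $\delta\ge0$. Finally, for $\delta>0$,
$$\langle\xi,J(z_n-\delta\xi)\rangle\le\frac{\|z_n\|^2-\|z_n-\delta\xi\|^2}{2\delta}\le\langle\xi,Jz_n\rangle.$$
Letting $\delta\downarrow0$ exhibits $\langle\xi,Jz_n\rangle$ as a uniform limit of slow sequences.

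*Step 3: for each $\eta>0$ there is $\Gamma\subset\mathbb N$, with $\bar d(\mathbb N\setminus\Gamma)\le\eta$, such that all weak subsequential limits of $(Jz_n)_{n\in\Gamma}$ belong to $D$.* Put
$$\ell_n=\kappa+\frac{\|z_n\|-\|z_{n+1}\|}{\gamma_n}.$$
By (3.1), $\ell_n\ge0$. By Lemma 2.3(b) and (c), the sequence $\sum_{k=n}^{n+L}\ell_k$ has finite upper mean for each $L$. Let $\Gamma$ consist of the $n$ for which
$$\sum_{k=n}^{n+L}\ell_k\le Q\qquad\text{and}\qquad\sum_{k=n}^{n+L}c_{k,i}\ge\frac1L\ \text{ whenever $R(A_i)$ is unbounded}.$$
Choosing first $L$ by (G), and then $Q$ by Markov's inequality, gives $\bar d(\mathbb N\setminus\Gamma)\le\eta$.

Suppose that $Jz_n\to\varphi$ weakly along a subsequence of $\Gamma$. We may assume that $\|z_n\|\to\mu$ and $\sum_{k=n}^{n+L}c_{k,i}\to c_i$ for each $i$. If $\mu=0$, then $\varphi=0\in D$.

Let $\mu>0$. For $n\le k\le n+L$, the bounds $0\le\ell_k\le Q$ imply $\|z_{k+1}\|-\|z_k\|\to0$. Repeated use of (3.4) shows that $j(z_{n+l})\to\varphi/\mu$ weakly for $0\le l\le L$. By (3.3),
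$$\sum_ic_{k,i}\langle b_i,j(z_k)\rangle\le\ell_k+o(1)\qquad(n\le k\le n+L).$$
Summing over $k$ and passing to the limit, we obtain
$$\sum_ic_i\langle b_i,\varphi\rangle\le\mu Q\qquad\text{for all }b_i\in R(A_i).$$
If $R(A_i)$ is unbounded, then $c_i\ge1/L$, and varying $b_i$ alone shows that $\sigma_i(\varphi)<\infty$. For bounded ranges this is automatic. Thus $\varphi\in D$.

*Step 4: $\langle b,Jz_n\rangle$ is slow for every $b\in E$.* Let $B$ be a closed ball of $E^*$ containing all $Jz_n$, with its compact weak topology. Put
$$\mathcal A=\{\Phi\in C(B):(\Phi(Jz_n))_n\text{ is slow}\}.$$
This is a closed unital subalgebra of $C(B)$. We show that it separates points.

If $\Phi\in C(B)$ vanishes on the weakly closed set $B\cap\operatorname{cl}D$, then $\Phi(Jz_n)\to0$ along each set $\Gamma$ of Step 3. So $|\Phi(Jz_n)|$ has upper mean $0$, and $\Phi\in\mathcal A$. By Urysohn's lemma, these functions separate any two points that do not both lie in $\operatorname{cl}D$.

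Now let $\varphi,\varphi'\in B\cap\operatorname{cl}D$ be points that $\mathcal A$ does not separate. By Step 2, $\langle\xi,\varphi-\varphi'\rangle=0$ for all $\xi\in J^{-1}D$. By continuity of $J^{-1}$, this also holds for $\xi=J^{-1}\varphi$ and $\xi=J^{-1}\varphi'$. Therefore
$$\langle J^{-1}\varphi-J^{-1}\varphi',\varphi-\varphi'\rangle=0,$$
and strict monotonicity gives $\varphi=\varphi'$. By the Stone–Weierstrass theorem, $\mathcal A=C(B)$.

*Step 5: identification of the limit.* Fix $b_i\in\operatorname{conv}R(A_i)$ and put $b=\sum_iw_ib_i$. Along the whole sequence,
$$\|z_{n+1}\|^2\le(1-2\gamma_n)\|z_n\|^2-2\gamma_n\sum_ic_{n,i}\langle b_i,Jz_n\rangle+o(\gamma_n).$$
To see this, square (3.3) on subsequences where $\|z_n\|$ is bounded away from $0$, and square (3.1) on subsequences where $z_n\to0$. Since $-2\langle b,Jz_n\rangle\le\|b\|^2+\|z_n\|^2$, it follows that
$$\|z_{n+1}\|^2\le(1-\gamma_n)\|z_n\|^2+\gamma_n\Big(\|b\|^2-2\sum_i(c_{n,i}-w_i)\langle b_i,Jz_n\rangle+o(1)\Big).$$
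By (W), Step 4 and Lemma 2.4(a), the means of the last sum tend to $0$. Lemma 2.3(a) gives $\limsup\|z_n\|\le\|b\|$. Such points $b$ are dense in $K$, so
$$\limsup_n\|z_n\|\le\|v\|.\tag{3.5}$$

Put $\varphi=J(-v)$. Since $v$ minimizes the norm on $K$, we have $\langle b,\varphi\rangle\le-\|v\|^2$ for all $b\in K$. If $R(A_i)$ is unbounded, then (G) and Lemma 2.3(c) force $w_i>0$. Hence $\varphi\in D$ and $\sum_iw_i\sigma_i(\varphi)\le-\|v\|^2$. Now (3.2), (W) and Lemma 2.3(a) give
$$\liminf_n\langle z_n,J(-v)\rangle\ge\|v\|^2.$$
Together with (3.5) and Lemma 2.1(b), this proves that $z_n\to-v$. □

Taking $\alpha_n=\beta_n=0$ and $\theta_n=1$, with one operator at each step, gives the following.

**Corollary 3.2.** *Assume* (i) *and* (ii)*. Fix $r_i\in(0,\bar r_i]$ and let $x_{n+1}=T^{i_n}_{r_{i_n}}x_n$. Suppose that each index $i$ has a limiting frequency $\pi_i$ in $(i_n)$, and that each index with $R(A_i)$ unbounded recurs with bounded gaps. Then $-x_n/n$ converges strongly to the element of least norm in $\operatorname{cl}\operatorname{conv}\sum_i\pi_ir_iR(A_i)$.*

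**Corollary 3.3.** *Assume* (i)–(iii)*, and let $x_{n+1}=S_nx_n$. Suppose that the parameters $(a_{n,i},r_{n,i})_i$ form a stationary ergodic sequence with $w_i=\mathbb E[a_{1,i}r_{1,i}]>0$ for $1\le i\le N$. Then, with $v$ as in Theorem 3.1, $x_n/n\to-v$ strongly almost surely. The exceptional null set does not depend on the space, the operators or $x_1$.*

*Proof.* Birkhoff's theorem gives (W). It also shows that the density in (G) almost surely equals $\mathbb P\big(\sum_{k=1}^{L+1}c_{k,i}<1/L\big)$. As $L\to\infty$, this tends to $\mathbb P(c_{k,i}=0\text{ for all }k)$, which vanishes by ergodicity and $w_i>0$. Both conditions concern only the parameters. □

**Corollary 3.4.** *Assume* (i) *and let the $A_i$ be $m$-accretive. In* (1.1)*, let the $a_i$ be positive with sum $1$, and let $f:E\to E$ have bounded range. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\sup\beta_n<1$, and let $0<\inf r_n\le\sup r_n<\infty$. Define $\tau_n$ using $\theta_n=(1-\beta_n)r_n$. Then $-x_n/\tau_n$ converges strongly to the element of least norm in $\operatorname{cl}\operatorname{conv}\sum_{i=1}^Na_iR(A_i)$.*

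*Proof.* Take $u_n=f(x_n)$. Here $c_{n,i}=a_i$, so (W) and (G) hold. □

We next show that bounded gaps in Corollary 3.2 cannot be replaced by slowly growing ones.

**Theorem 3.5.** *Let $g:\mathbb N\to\mathbb N$ tend to infinity. There are maximal monotone operators $A_1,\dots,A_4$ on the Euclidean plane and a sequence $(i_n)$ such that:*

(a) *each index has frequency $1/4$ and, for large $n$, occurs among $i_n,\dots,i_{n+g(n)}$;*

(b) *$0\in\sum_iR(A_i)$, so that $v=0$;*

(c) *every orbit of $x_{n+1}=J^{i_n}_1x_n$ satisfies $\limsup|x_n|/n>0$.*

*Proof.* Identify the plane with $\mathbb C$. Let $P$ be the closed upper half-plane and $\mathbb D$ the closed unit disc, with normal cone operators $N_P$ and $N_{\mathbb D}$. The operator $Bx=-\mathrm ix+N_P(x)$ is maximal monotone, and every point of $(-\infty,0]$ is a zero of it.

By Rockafellar's sum theorem, $B^{-1}+N_{\mathbb D}$ is maximal monotone. It has bounded domain and is therefore onto (see [3] for both facts). Its inverse has values in $\mathbb D$ and contains every pair $(x,u)\in B$ with $|u|\le1$. Hence the inverse has a selection $V:P\to\mathbb D$ with
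$$V=0\text{ on }(-\infty,0],\qquad V(x)=-\mathrm ix\text{ at the other points of }P\cap\mathbb D.$$
The map $V$ is monotone, and $|V(x)|\le\min\{1,|x|\}$.

Choose integers $s_k\ge8k^2(1+\sum_{l<k}s_l)$. Put $t_0=1$, and choose multiples $t_k$ of $4ks_k$ such that
$$t_k\ge s_k^2,\qquad t_k\ge2^ks_kt_{k-1},\qquad g(n)\ge ks_k+12\ \text{ for }n\ge t_k/2.$$
Define a monotone map on $P$ by
$$a(x)=\pi\sum_{k\ge1}s_kV(x/t_k).$$
For $|x|\le t_k$, the terms other than the $k$th have total modulus at most $s_k/k^2$, and $|a(x)|\le5s_k$.

Let $A_1$ be a maximal monotone extension of $a$, and let $A_2$ be its mirror image under $x\mapsto-\bar x$. Let $A_3\equiv-1$ and $A_4\equiv1$, whose resolvents are the translations by $1$ and $-1$. Then (b) holds.

*The order.* Put $m=t_k/(2k)$. Repeat $k$ times the word $3^m1^m4^m2^m$, read from left to right, and insert the block $1234$ after every $ks_k$ letters. The resulting word $W_k$ has length at most $3t_k$, divisible by $4$. Place it immediately after position $t_k$, and fill all remaining positions with blocks $1234$. During $W_k$, the counts of the four letters differ by at most $m+4=o(t_k)$. This and the choice of $t_k$ give (a).

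*An approximate orbit.* Follow $W_k$ from $0$, staying in place at inserted letters and performing the other translations exactly. During a block $1^m$, move from the current point $t>0$ to $-t$ along the upper semicircle, in $t_k/s_k\le m$ steps of angle $\vartheta=\pi s_k/t_k$, and then rest. During a block $2^m$, use the mirror motion. Every translation that was not inserted increases the modulus by $1$. So this motion stays in $P\cap t_k\mathbb D$ and ends at $t_k$.

A prescribed step from $x'$ to $x\in P$ under $A_1$ has error
$$|J^1_1x'-x|\le|x'-x-a(x)|,$$
and the mirror estimate holds for $A_2$. This gives the following bounds.

- A step of a half-turn, other than its last, has error at most $\vartheta^2t_k/2+s_k/k^2\le2s_k/k^2$.
- The last step of a half-turn has error at most $\pi s_k$, and resting steps have no error.
- Each of the $8t_k/(ks_k)$ inserted letters has error at most $5s_k$.

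There are $2k$ half-turns, so the total error is $O(t_k/k)$. Let $x_n$ and $x_{n'}$ be the points of a true orbit just before and just after $W_k$. By nonexpansiveness,
$$|x_{n'}-t_k|\le|x_n|+O(t_k/k).$$
Since $n,n'\le4t_k+1$, (c) follows. □

These operators behave differently at different scales. In infinite dimensions, resonance also occurs for projections onto fixed cones.

**Theorem 3.6.** *On $\ell^2$, consider the normal cone operators of the $24$ cones of Lemma 2.6 and the two constant operators $\pm e$. There is an order in which each of these operators has frequency $1/26$, so that $v=0$, but every orbit of $x_{n+1}=J^{i_n}_1x_n$ satisfies $\limsup\|x_n\|/n>0$.*

*Proof.* The resolvents are the projections onto the cones and the translations by $\pm e$. For large $q$, choose integers $h=h(q)\in[2,q]$ tending to infinity so slowly that $m=\lceil2^q/h\rceil$ exceeds the length of each of the first $2h$ runs of Lemma 2.6.

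Stage $q$ consists of the runs $h+1,\dots,2h$, each modified as follows. Repeat letters consecutively until every projection occurs exactly $m$ times. Insert $m$ translations by $e$ at a moment when $\langle y_n,e\rangle\ge1/5$, and $m$ translations by $-e$ at the end of the run. Concatenate the stages. Stage $q$ has length comparable to $2^q$. Each modified run uses all operators equally often and has length $26m=o(2^q)$. Hence all frequencies equal $1/26$.

During stage $q$, let $y$ follow the corresponding part of the orbit of Lemma 2.6, staying in place during translations. This is consistent because projections are idempotent. For the projection $P$ onto a closed convex cone, Moreau's decomposition gives
$$\langle Px,Py\rangle\ge\langle x,y\rangle-\|x-Px\|\,\|y-Py\|,\qquad\|x-Px\|^2=\|x\|^2-\|Px\|^2.$$
Since $\|x_n\|\le\|x_1\|+n$, the sum of $\|x-Px\|^2$ over the stage is $O(4^q)$. Since $\|y_n\|$ converges, the sum of $\|y-Py\|^2$ over the stage tends to $0$. By the Cauchy–Schwarz inequality, the projections decrease $\langle x,y\rangle$ by at most $o(2^q)$ in total.

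The translations increase $\langle x,y\rangle$ by at least $hm(1/5-1/20)\ge2^q/10$. As $\|y\|\le1$, the norms of $x$ at the two ends of the stage add up to at least $2^q/10-o(2^q)$. Both ends occur at times $O(2^q)$. □

**Remark 3.7.** Neither kind of differentiability in (i) can be omitted.

(a) Suppose that distinct norm-one functionals $\varphi_1,\varphi_2$ both equal $1$ at a unit vector $e$. The operators $A_i=(p_i+\mathbb Re)\times\ker\varphi_i$ are $m$-accretive, with resolvents $P_ix=p_i+\langle x-p_i,\varphi_i\rangle e$. On the line $p_2+\mathbb Re$, the map $P_2P_1$ is the translation by $\langle p_2-p_1,\varphi_1-\varphi_2\rangle e$. This can be nonzero although $v=0$.

(b) If the dual norm is not Fréchet differentiable at a unit functional $\varphi$, the construction of [12] applies. There is a divergent sequence of unit vectors $e_k$ with $\langle e_k,\varphi\rangle\to1$ as fast as we wish. Let $p(s)=0$ for $s\le0$, $p'=e_1$ on $(0,1)$, and $p'=e_k$ on $(k!,(k+1)!)$. We can arrange that $\langle p(s),\varphi\rangle\ge s-1/2$ for $s\ge0$, while $p(s)/s$ diverges. Put $Ux=p(\langle x,\varphi\rangle+1)$, $x_1=0$ and $x_{n+1}=(x_n+Ux_n)/2$. The increments of $\langle x_n,\varphi\rangle$ lie in $[1/4,1/2]$, and $x_n-Ux_n$ is bounded. Hence $x_n/n$ diverges.

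We do not know whether uniform Gâteaux differentiability in Theorem 3.1 can be weakened to Gâteaux differentiability.

## References

[1] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Scientiarum Mathematicarum*, vol. 26, pp. 239–244, 1965.

[2] H. H. Bauschke, "The composition of projections onto closed convex sets in Hilbert space is asymptotically regular," *Proceedings of the American Mathematical Society*, vol. 131, pp. 141–146, 2003.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[4] H. H. Bauschke and W. M. Moursi, "On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings," *Foundations of Computational Mathematics*, vol. 20, pp. 1653–1666, 2020.

[5] P. A. Borodin and E. Kopecká, "Weak limits of consecutive projections and of greedy steps," *Proceedings of the Steklov Institute of Mathematics*, vol. 319, pp. 56–63, 2022.

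[6] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[7] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.

[8] S. Gouëzel and A. Karlsson, "Subadditive and multiplicative ergodic theorems," *Journal of the European Mathematical Society*, vol. 22, pp. 1893–1915, 2020.

[9] L.-G. Hu and J.-P. Wang, "Strong convergence of a new iteration for a finite family of accretive operators," *Fixed Point Theory and Applications*, vol. 2009, Article ID 491583, 2009.

[10] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[11] A. Karlsson and G. A. Margulis, "A multiplicative ergodic theorem and nonpositively curved spaces," *Communications in Mathematical Physics*, vol. 208, pp. 107–123, 1999.

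[12] E. Kohlberg and A. Neyman, "Asymptotic behavior of nonexpansive mappings in normed linear spaces," *Israel Journal of Mathematics*, vol. 38, pp. 269–275, 1981.

[13] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.

[14] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel Journal of Mathematics*, vol. 9, pp. 235–240, 1971.

[15] S. Reich, "Asymptotic behavior of contractions in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 44, pp. 57–70, 1973.

[16] H. Zegeye and N. Shahzad, "Strong convergence theorems for a common zero for a finite family of $m$-accretive mappings," *Nonlinear Analysis*, vol. 66, pp. 1161–1169, 2007.
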